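# The Price of Limited Feedback in Learning a DNN Partition: Tight Regret for Two Lipschitz Delay Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Xu learn where to split a deep neural network (DNN) between a device and an edge server with regret $O(T^{3/4}\log T)$. They assume that the offloading delay is linear in known features, and they observe only its total. We ask how far this guarantee can be improved when the delay is instead the sum of two unknown curves, one for computation and one for transmission. We consider a stationary environment with Gaussian noise, and take the worst case over chains of any length with arbitrary known bounded front-end delays.

For Lipschitz curves, the minimax regret is $\Theta(T^{2/3}(\log T)^{1/3})$. It falls to $\Theta(T^{2/3})$ if the two delays are reported separately, so the logarithmic factor is exactly the price of limited feedback. We determine this price for every known Hölder exponent $\beta\le1$. For $\beta>1$ we prove that a power of $\log T$ is still unavoidable, without a matching upper bound. For curves that are only bounded and nondecreasing, the minimax regret is $\Theta(L^{1/3}T^{2/3})$, where $L\le T$ bounds the longest increasing subsequence of the layers' output sizes.

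## 1 Introduction

In collaborative inference, a mobile device runs the first layers of a DNN and an edge server runs the rest. Autodidactic Neurosurgeon (ANS) [1] learns the best partition point online. Its authors emphasize that the device sees one elapsed time, which it cannot divide into transmission and computation. They also describe their linear delay model as an approximation.

If the model is exactly linear and stationary, limited feedback does not affect the growth of the regret by more than logarithms. The standard analysis of optimism [2] gives $\tilde O(\sqrt T)$, and it accommodates known offsets and an on-device action with zero features. This paper studies what limited feedback costs once each of the two delays may bend.

### 1.1 Geometric Insights

Plot each partition point in the plane by its remaining computation and its output size. If four points form an axis-parallel rectangle, the alternating sum of their offloading delays is zero. Three of them then determine the fourth.

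A network need not contain such rectangles. It may contain only long cycles, in which consecutive points are close in the two coordinates alternately. The alternating sum around such a cycle picks up a small error at every step. With $N$ points spaced $1/N$ apart in each coordinate, the errors can add up to order $(\log N)/N$. We show that a point can hide an advantage of this size while the delay of every other point stays exactly the same.

### 1.2 Why Are Existing Bounds Insufficient?

**Coupled Features**: Additive bandits on a full cube have the univariate regret up to logarithms [3]. There the learner can change one coordinate while holding the other fixed. A partition point fixes both.

**Error Amplification**: Dividing two Lipschitz curves into $n$ bins gives a linear model with error $O(1/n)$. General bounds amplify this error by $\sqrt n$ [4] and yield $\tilde O(T^{3/4})$. Treating the delay as a bivariate Lipschitz function gives the same exponent.

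**Local Perturbations**: The classical lower bound places one bump on one curve [5]. It cannot distinguish the two kinds of feedback.

### 1.3 Our Contribution

All results concern the model of Section 2.

(1) For every smoothness $\beta>0$, we construct chains on which limited feedback multiplies the univariate regret by a power of $\log T$ (Theorem 1).

(2) For $\beta\le1$, we match this lower bound up to a constant factor on every chain (Theorem 3).

(3) For bounded nondecreasing curves without smoothness, we determine the minimax regret in terms of the order of the output sizes (Theorem 2).

## 2 System Model

### 2.1 Partition Points and Delay Curves

A *chain* has offloading points $p=0,\dots,P-1$ and an on-device action $P$. Every action has a known front-end delay $f_p\in[0,2]$. Every offloading point has known features $x_{p,1},x_{p,2}\in[0,1]$. The first is the remaining computation and is nonincreasing in $p$. The second is the output size and is arbitrary. The mean end-to-end delays are
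$$\mu_p=f_p+g_1(x_{p,1})+g_2(x_{p,2})\quad(p<P),\qquad \mu_P=f_P .$$

The curves $g_1,g_2:[0,1]\to[0,1]$ are fixed and unknown. Put $\kappa=\lceil\beta\rceil-1$. The class $\mathcal H_\beta$ consists of the curves with $|g^{(i)}|\le1$ for $1\le i\le\kappa$ and
$$|g^{(\kappa)}(x)-g^{(\kappa)}(y)|\le|x-y|^{\beta-\kappa}.$$
Thus $\mathcal H_1$ is the Lipschitz class.

ANS uses six back-end features rather than one. All six are nonincreasing along a chain, so the $\ell_1$ distance between two such feature vectors is the difference of their sums. For $\beta\le1$, any $\beta$-Hölder function of the six is therefore a $\beta$-Hölder function of their sum, and it fits our model after rescaling.

### 2.2 Feedback and Regret

Choosing $p<P$ generates $g_1(x_{p,1})+\eta_1$ and $g_2(x_{p,2})+\eta_2$, with fresh independent $\mathcal N(0,1/2)$ noises. Under **limited feedback** the device sees their sum. Under **itemized feedback** it sees both. The on-device action reveals nothing.

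The regret over $T$ frames is $\mathbb E\sum_{t\le T}(\mu_{p_t}-\mu^*)$, where $\mu^*=\min_p\mu_p$. The policy knows the chain, $\beta$ and $T$. We write $R^{\rm lim}_\beta(T)$ and $R^{\rm item}_\beta(T)$ for
$$\sup_{\text{chains}}\ \inf_{\text{policies}}\ \sup_{g_1,g_2\in\mathcal H_\beta}\text{regret}$$
under the two kinds of feedback. The length of the chain may grow with $T$. Throughout, $\rho=(\beta+1)/(2\beta+1)$, and $c,C$ are positive constants that depend only on $\beta$.

## 3 Limits of Partition Learning

### 3.1 Smooth Curves

To hide an advantage at $p$, we put a wide bump on $g_1$. It disturbs the points near $p$ in the first coordinate. We cancel each disturbance with a slightly smaller bump on $g_2$, cancel the new disturbances on $g_1$, and continue. If the output sizes are randomly ordered, this can go on for order $\log N$ generations without two bumps meeting.

**Theorem 1.** *For every $\beta>0$ and all sufficiently large $T$,*
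$$R^{\rm lim}_\beta(T)\ \ge\ c\,T^{\rho}(\ln T)^{\max\{1,\beta/2\}/(2\beta+1)} .$$
*The hard chain has $O\big((T(\ln T)^{\max\{2,\beta\}})^{1/(2\beta+1)}\big)$ points. For $\beta\ge1$, all slopes of the hard curves lie in $[1/4,3/4]$.*

*Proof.* See Appendix A. ∎

The hard chain has $f_p=(1-x_{p,1})/2+(1-x_{p,2})/2$. One may read this as local computation plus an encoding time that grows as the output shrinks. The regret analysis of [1] permits such offsets, but they are not monotone in $p$. We do not claim Theorem 1 when the offsets and both curves must all be monotone.

### 3.2 Monotone Curves

The next result drops smoothness and respects all three monotonicity constraints.

**Theorem 2.** *Let $1\le L\le T$ be an integer. Replace $\mathcal H_\beta$ by all nondecreasing maps $[0,1]\to[0,1]$. Restrict to chains in which $f_p$ is nondecreasing and $(x_{p,2})_p$ has no strictly increasing subsequence longer than $L$. Then the minimax regret under limited feedback is $\Theta(L^{1/3}T^{2/3})$, with absolute constants.*

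*Proof.* See Appendix B. ∎

Monotonicity alone thus guarantees regret $O(T^{3/4})$ over this class exactly when $L=O(T^{1/4})$.

## 4 A Matching Algorithm

### 4.1 Phased Elimination and its Limitations

A natural policy fits a binned linear model, eliminates poor points, and repeats with finer bins. Its usual analysis falls short of Theorem 1 for two reasons.

**Limitation #1**: A general experimental design can amplify the binning error polynomially.

**Limitation #2**: Simultaneous confidence intervals require a union bound. For $\beta=1$, this would raise $(\log T)^{1/3}$ to $(\log T)^{2/3}$ even with the best amplification.

### 4.2 Audited Covers

**Mitigation #1**: We predict every delay by a short formula in a few measured quantities.

A *probe* $c$ is an offloading point together with a quantity that can be read there. This is the total offloading delay or, under itemized feedback, one component. Its mean is $\nu_c$.

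An *$(\varepsilon,N)$-cover procedure* uses only the features and the answers of a *gate*. It submits offloading points to the gate, each at most once, and the gate accepts or rejects them. Whatever the answers, it outputs probes at accepted points, with integer heights $h_c\ge0$, such that the following hold for an integer constant $K$.

* **(C1)** At most $N$ points are accepted, and each carries at most two probes. At most $N2^{-h}$ probes have height $h$.
* **(C2)** Every point $p$ that was not rejected has a *formula* $(a_{p,c})_c$ with $|\mu_p-f_p-\sum_c a_{p,c}\nu_c|\le\varepsilon$ for all admissible curves. At each height, the formula has at most $K$ nonzero coefficients, and their absolute values sum to at most $K$.

The on-device action has the empty formula. For $\varepsilon\le1/6$, Lemma 4 gives cover procedures with
$$N(\varepsilon)=\begin{cases}C\,(\ln(1/\varepsilon)/\varepsilon)^{1/\beta}&\text{under limited feedback, if }\beta\le1,\\ C\,\varepsilon^{-1/\beta}&\text{under itemized feedback.}\end{cases}\tag{1}$$

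**Mitigation #2**: We tolerate wrong estimates. A promising point is audited by playing it. If it disappoints, the probes in its formula are blamed, and often-blamed probes receive more readings.

The algorithm has levels $i=1,\dots,I$, with parameters
$$\varepsilon_i=\tfrac16\left(\tfrac34\right)^{i-1},\quad k_i=I-i+1,\quad m_i=\lceil k_i/\varepsilon_i^2\rceil,\quad N_i=N(\varepsilon_i),\quad M_i=\lceil\sqrt{TN_im_i}\rceil .$$

A level-$i$ probe has a blame counter $B_c$, initially zero, and a *rank* $r_c=\lfloor(1+B_c)^{1/4}\rfloor$. Its estimate $\hat\nu_c$ averages $8K^2(h_c+1)^5r_cm_i$ readings taken specifically for it. Missing readings are taken whenever the rank rises. The prediction for $p$ is $\hat\mu_p=f_p+\sum_ca_{p,c}\hat\nu_c$.

$\mathrm{Trial}_i(p,\tau,n)$ *dismisses* $p$ without playing it if $p$ has no level-$i$ formula or if $\hat\mu_p>\tau+2\varepsilon_i$. Otherwise it runs an *audit*, which plays $p$ and observes end-to-end delays $Y_1,Y_2,\dots$. The audit *fails* as soon as
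$$S_s:=\sum_{t\le s}(Y_t-\tau-5\varepsilon_i)>m_i\varepsilon_i .$$
It *passes* if it completes $n$ frames without failing. A failure adds one to the counter of every probe in the formula of $p$.

$\mathrm{Scan}_i(\tau,M)$ has a budget of $M$ audit frames. It runs $\mathrm{Trial}_i(p,\tau,n)$ on each action in turn, with $n$ equal to the remaining budget. It stops and *succeeds* when the budget is spent. If the actions run out first, it does not succeed.

**Algorithm 1: Audited Covers**

1. Set $u_1=4$.
2. For $i=1,\dots,I$:
   * Run the $(\varepsilon_i,N_i)$-cover procedure. For $i=1$ the gate always accepts. For $i>1$ it accepts $p$ exactly when $\mathrm{Trial}_{i-1}(p,u_i,m_{i-1})$ passes.
   * Take the initial readings of the new probes, and set $\tau_i=u_i-12\varepsilon_i$.
   * If $\mathrm{Scan}_i(\tau_i,M_i)$ succeeds, set $u_{i+1}=u_i-6\varepsilon_i$. Otherwise set $u_{i+1}=u_i$.
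3. For $i=I,\dots,1$: run the *closing scan* $\mathrm{Scan}_i(u_i,T)$, and halt if it succeeds.
4. Play the on-device action for $T$ frames.

The full run lasts at least $T$ frames. The device executes its first $T$ frames.

#### Theoretical Performance Guarantee

**Theorem 3.** *With either cover procedure in (1), Algorithm 1 has regret at most $C(T\varepsilon_I+N_I/\varepsilon_I)$ on every chain and for all curves in $\mathcal H_\beta$. Consequently,*
$$R^{\rm lim}_\beta(T)=\Theta\big(T^\rho(\ln T)^{1/(2\beta+1)}\big)\quad(0<\beta\le1),\qquad R^{\rm item}_\beta(T)=\Theta(T^\rho)\quad(\beta>0).$$

*Proof.* See Appendix C. ∎

## 5 Related Work

**Online DNN Partition.** ANS [1] is the source of the known front-end delay, the silent on-device action and the limited feedback studied here. CANS [6] extends it to cooperating devices and retains the linear model. By contrast, our bounds concern nonlinear delays.

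**Nonparametric Bandits.** The univariate exponent $\rho$ is known [5, 7]. The closest result is that of Cai and Pu [3], who establish it, up to logarithms, for additive Hölder functions on a full cube. We treat arbitrary finite subsets of the square with known offsets, prove that a logarithm is necessary, and find its power for $\beta\le1$. The itemized rate serves as a baseline; logarithm-free bounds under semi-bandit feedback appear in [8]. The case $L=1$ of Theorem 2 parallels posted-price learning [9].

**Approximation and Spanners.** Error amplification in misspecified linear models is studied in [4, 10]. Alternating paths are a classical tool for sums of univariate functions [11]. Our trees use Awerbuch's ball growing [12], and our lower bound adapts the girth obstruction for spanners [13] to smooth functions.

**Computing with Noise.** Kenyon and King [14] showed that formulas with short certificates can be evaluated from noisy queries without a union-bound logarithm. This motivated our blame counters. Here formulas have unbounded length, and the measurements themselves incur regret.

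## 6 Conclusions

For two Lipschitz delay curves in a stationary environment, the worst-case regret of partition learning can be reduced to order $T^{2/3}(\log T)^{1/3}$ and no further. The logarithm disappears if the two delays are reported separately. No finite smoothness removes the gap between the two kinds of feedback. Whether Theorem 1 is tight for $\beta>1$ remains open.

## Appendix A: Proof of Theorem 1

We begin with the standard change of measure.

**Lemma 1.** *(Hidden points) Suppose that all actions have equal means under a reference pair of curves. Suppose that each of $n\ge4$ offloading points $p$ has an alternative pair of curves such that:*

* *$\mu_p$ is lower by $\delta\le\sqrt{n/(8T)}$;*
* *the means and observation laws of all other actions are unchanged;*
* *one observation at $p$ has Kullback–Leibler divergence at most $\delta^2$ between the reference and the alternative.*

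*Then every policy has regret at least $\delta T/2$ under some alternative.*

*Proof.* Let $T_p$ count the plays of $p$. Under the reference, one of the $n$ points has $\mathbb ET_p\le T/n\le T/4$. For that point, the divergence between the two laws of the history is at most $\delta^2T/n\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\mathbb ET_p\le T/2$ under the alternative, and every other play costs $\delta$. ∎

Put $\gamma=\min\{\beta,2\}$, and fix $\lambda>0$ with $\sum_{t\in\mathbb Z\setminus\{0\}}e^{-\lambda|t|^\gamma}\le1/2$. For large $N$, set
$$\ell=\frac{\ln N}{12\lambda},\qquad W=\ell^{1/\gamma}.$$

Let $\pi_1,\pi_2$ be permutations of $\{1,\dots,N\}$. They give the two *positions* of each of $N$ points. Write $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$.

A *walk* from $p$ is a sequence $p=p_0,p_1,\dots,p_r$ with $r\ge0$ and $p_i\ne p_{i-1}$. Its steps are $t_i=\pi_{j(i)}(p_i)-\pi_{j(i)}(p_{i-1})$, and its *cost* is $\sum_i|t_i|^\gamma$. Its *centre* is $\pi_{j(r+1)}(p_r)$. A walk is *cheap* if its cost is less than $\ell$.

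**Lemma 2.** *(Separation) For large $N$, there are permutations for which at least $N/2$ points $p$ have the following property. Any two distinct cheap walks from $p$ whose lengths have equal parity have centres more than $2W$ apart.*

*Proof.* Call $p$ *good* if no walk from $p$ of cost at most $6\ell$ visits a point twice. Choose the permutations independently and uniformly. A step sequence of cost at most $6\ell$ has length $r\le6\ell$. The number of such sequences is at most
$$e^{6\lambda\ell}\sum_{r\ge0}\Big(\sum_{t\ne0}e^{-\lambda|t|^\gamma}\Big)^r\le2\sqrt N .$$

Fix one sequence and follow it from $p$, stopping if it leaves the range of positions. Suppose that $p_0,\dots,p_{i-1}$ are distinct. Condition on these points, on both positions of $p_0,\dots,p_{i-2}$, and on the position through which $p_{i-1}$ was reached. Then $\pi_{j(i)}(p_{i-1})$ is uniform on $N-i+1$ values. At most $i-1$ of them make step $i$ land on an earlier point.

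A repetition therefore has probability at most $r^2/N$, since $r\le N/2$. So $p$ fails to be good with probability at most $72\ell^2/\sqrt N\le1/2$. Some pair of permutations thus has at least $N/2$ good points.

Let $p$ be good. If the property fails, take a violating pair of walks with the smallest total length.

(1) *The endpoints differ.* Follow the first walk, step to the endpoint of the second, and retrace the second. Equal parity ensures that each retraced step is measured in its original coordinate. This walk returns to $p$ at cost at most $2\ell+(2W)^\gamma\le6\ell$, a contradiction.

(2) *The endpoints coincide.* Neither walk has length zero, since the other would then return to $p$. Delete the last step of each. The shorter walks are distinct, cheap and of equal parity. The deleted steps were shorter than $W$ and ended at the same position, so the new centres are within $2W$. This contradicts minimality. ∎

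**Lemma 3.** *(Exact cancellation) For each point $p$ given by Lemma 2, there are $v_1,v_2:\mathbb R\to\mathbb R$ with*
$$v_1(\pi_1(q))+v_2(\pi_2(q))=W^\beta\,\mathbf 1\{q=p\}\quad\text{for all }q .$$
*Moreover, $|v_j^{(i)}|\le CW^{\beta-i}$ for $0\le i\le\kappa$, and $v_j^{(\kappa)}$ is $(\beta-\kappa)$-Hölder with constant $C$.*

*Proof.* Fix $\Phi\in C^\infty(\mathbb R)$ with $\Phi(0)=1$ and $\Phi=0$ on $[1,\infty)$. For a walk $\omega$ from $p$ with length $r$ and centre $y_\omega$, define
$$\varphi_\omega(y)=(-1)^rW^\beta\,\Phi\Big(\frac{\mathrm{cost}(\omega)+|y-y_\omega|^\gamma}{\ell}\Big),\qquad w(\omega)=\varphi_\omega(y_\omega).$$
Both vanish unless $\omega$ is cheap. Let $v_1$ be the sum of the $\varphi_\omega$ over walks of even length, and $v_2$ the sum over walks of odd length.

Consider the contribution of $\omega$ to $v_1(\pi_1(q))+v_2(\pi_2(q))$. If $\omega$ ends at $q$, it is $w(\omega)$. Otherwise it is $-w(\omega')$, where $\omega'$ extends $\omega$ by one step to $q$. Every walk of positive length ending at $q$ is such an extension exactly once. All terms therefore cancel, except that of the length-zero walk when $q=p$. This proves the identity.

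For regularity, write $\varphi_\omega(y)=\pm W^\beta F_s((y-y_\omega)/W)$, where $F_s(\xi)=\Phi(s+|\xi|^\gamma)$ and $s\in[0,1)$. Each $F_s$ vanishes for $|\xi|\ge1$. Its derivatives up to order $\kappa$, and the $(\beta-\kappa)$-Hölder constant of $F_s^{(\kappa)}$, are bounded uniformly in $s$. For $\beta\ge2$ this holds because $\xi^2$ is smooth. For $\beta<2$ it holds because $|\xi|^\beta$ has this regularity on bounded intervals.

Scaling gives the claimed bounds for each $\varphi_\omega$. By Lemma 2, the summands of $v_j$ have disjoint supports. Summing them preserves the derivative bounds and at most doubles the Hölder constant. ∎

We now build the chain. Put $x_{q,j}=\pi_j(q)/N$ and order the points by decreasing $\pi_1$. Set $f_q=(2-x_{q,1}-x_{q,2})/2$, and give the on-device action delay $3/2$. Under the reference curves $g_j(x)=1/4+x/2$, all means equal $3/2$.

For each point $p$ of Lemma 2, take the alternative
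$$g_j(x)=\frac14+\frac x2-\alpha N^{-\beta}v_j(Nx).$$
Since $W\le N$, a small constant $\alpha$ makes the perturbation, its derivatives up to order $\kappa$, and its Hölder constant at most $1/4$. Hence $g_j\in\mathcal H_\beta$, with slopes in $[1/4,3/4]$ if $\beta\ge1$.

By Lemma 3, this alternative lowers $\mu_p$ by $\delta=\alpha(W/N)^\beta$ and changes no other mean. Under limited feedback, only the observation at $p$ changes, and its divergence is $\delta^2/2$.

Choose $N=\lceil(T(\ln T)^{2\beta/\gamma})^{1/(2\beta+1)}\rceil$, so that $(W/N)^\beta=\Theta(\sqrt{N/T})$. Decrease $\alpha$ if necessary to ensure $\delta\le\sqrt{N/(16T)}$. Lemma 1, with $n\ge N/2$, gives regret at least
$$c\sqrt{NT}\ \ge\ c\,T^\rho(\ln T)^{(\beta/\gamma)/(2\beta+1)} .\qquad∎$$

## Appendix B: Proof of Theorem 2

**Lower bound.** Let $Q=4\lceil(T/L)^{1/3}\rceil$ and $\delta=1/Q$. The offloading points are the pairs $(r,i)\in\{1,\dots,Q\}\times\{1,\dots,L\}$ in lexicographic order. Their first features decrease strictly, and
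$$x_{(r,i),2}=\frac{(Q-r)L+i}{QL},\qquad f_{(r,i)}=r\delta,\qquad f_P=(Q+1)\delta .$$
An increasing subsequence of output sizes uses only one value of $r$, so its length is at most $L$.

Any back-end delays in $[0,1]$ that are nonincreasing along the chain come from a nondecreasing $g_1$. In the reference model, take $g_2=0$ and back-end delay $(Q+1-r)\delta$ at $(r,i)$. All means are then equal.

For a point $p$, take $g_2(x)=\delta\,\mathbf 1\{x>x_{p,2}\}$. Writing $p=(r^*,i^*)$, give $(r,i)$ the back-end delay
$$\begin{cases}(Q-r)\delta&\text{if }r<r^*,\text{ or if }r=r^*\text{ and }i\ge i^*,\\ (Q+1-r)\delta&\text{otherwise.}\end{cases}$$
These delays lie in $[0,1]$ and are nonincreasing. The changes in the two curves cancel everywhere except at $p$, whose mean falls by $\delta$. Since $Q^3L\ge8T$, Lemma 1 applies with $n=QL$. It gives regret at least $T/(2Q)\ge L^{1/3}T^{2/3}/16$.

**Upper bound.** Label each offloading point by the length of the longest strictly increasing subsequence of output sizes that ends there. Among points with the same label, both features are nonincreasing.

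Let $\varepsilon=(L/T)^{1/3}$, and group the points by their label and by $\lfloor f_p/\varepsilon\rfloor$. The last point of each group is within $\varepsilon$ of the best in that group. Keep these points and the on-device action, which leaves $k\le4L/\varepsilon$ actions.

The MOSS policy of Audibert and Bubeck has regret $O(\sqrt{kT}+k)$ on $k$ actions with bounded means and 1-sub-Gaussian noise [15, Theorem 9.1]. The total regret is thus $O(\varepsilon T+\sqrt{kT}+k)=O(L^{1/3}T^{2/3})$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 4.** *(Covers) The cover procedures in (1) exist.*

*Proof.* Divide each coordinate range into $n$ equal bins.

*Limited feedback, $\beta\le1$.* The $2n$ bins are the vertices of a bipartite multigraph, and each offloading point is an edge between its two bins. Let $U$ initially contain all vertices. While $U$ is nonempty, build a tree as follows.

Let $V_0$ consist of one vertex of $U$. Given $V_s$, consider each $v\in U\setminus V_s$. Submit the unrejected edges from $v$ to $V_s$ until one is accepted or none remain. If one is accepted, attach $v$ by that edge. Let $V_{s+1}$ be $V_s$ together with the attached vertices.

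Stop at the first $r$ with $|V_{r+1}|\le2|V_r|$. Keep the tree on $V_{r+1}$, and remove only $V_r$ from $U$. An accepted edge has both ends in the current tree and loses an end when that tree is finished, so no edge is submitted twice.

The probes are the tree edges. An edge added while forming $V_s$ has height $r+1-s$. The sets more than doubled up to step $r$, so the tree has at most $2^{1-h}|V_r|$ edges of height $h$. It has at most $2|V_r|$ edges in all, and $r\le\log_2(2n)$. The removed sets are disjoint, so (C1) holds with $N=4n$.

Let $p$ be an edge that is never rejected. Consider the first tree that removes one of its ends. The other end lies in $V_{r+1}$, since otherwise $p$ would have been submitted and rejected. The tree path between the two ends has odd length at most $2r+2$. It contains at most two edges of each height.

Give the edges of this path the coefficients $+1,-1,\dots,+1$. If the curves were constant on bins, this sum would telescope to the offloading delay of $p$. Replacing features by bin centres changes each offloading delay by at most $2n^{-\beta}$. The formula therefore has error at most $(4\log_2(2n)+6)n^{-\beta}$. This is at most $\varepsilon$ for $n=\lceil C(\ln(1/\varepsilon)/\varepsilon)^{1/\beta}\rceil$, which proves (C2) with $K=2$.

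*Itemized feedback.* In each bin of each coordinate $j$, choose up to $\kappa+1$ interpolation nodes by Leja's greedy rule. Given $z_1,\dots,z_i$, put $\omega_i(x)=\prod_{l\le i}(x-z_l)$. Among the unrejected points in the bin with $\omega_i(x_{p,j})\ne0$, take one that maximizes $|\omega_i(x_{p,j})|$, and submit it unless it is already accepted. Repeat after a rejection, and stop if no candidate remains. An accepted point supplies $z_{i+1}$ and a probe of $g_j(z_{i+1})$ with height zero.

Let $x$ be the coordinate of a point in the bin that is never rejected; this includes the nodes. Then $|\omega_i(x)|\le|\omega_i(z_{i+1})|$. The interpolants $\mathcal I_ig$ at the first $i$ nodes, with $\mathcal I_0g=0$, satisfy
$$\mathcal I_{i+1}g(x)=\mathcal I_ig(x)+\frac{\omega_i(x)}{\omega_i(z_{i+1})}\big(g(z_{i+1})-\mathcal I_ig(z_{i+1})\big).$$
By induction, the coefficients of the node values in $\mathcal I_ig(x)$ have absolute sum at most $2^i-1$.

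If fewer than $\kappa+1$ nodes were found, then $x$ is a node and interpolation is exact. Otherwise interpolation reproduces the degree-$\kappa$ Taylor polynomial, whose error on the bin is at most $n^{-\beta}$. Adding the two coordinates gives a formula with error at most $2^{\kappa+2}n^{-\beta}$. Take $K=2^{\kappa+2}$, $n=\lceil(K/\varepsilon)^{1/\beta}\rceil$ and $N=2(\kappa+1)n$. ∎

We now analyze the full run of Algorithm 1. The sequence $u_i$ is nonincreasing, while $u_i-24\varepsilon_i$ is nondecreasing and starts at zero. Hence every threshold used at level $i$ lies in $[0,u_i]$. All observations are 1-sub-Gaussian, and $N_i\le N_{i+1}\le CN_i$. When the level is clear, we drop its subscript.

**Lemma 5.** *(One audit) Conditionally on the history at the start of an audit of $p$ with threshold $\tau$, the following hold.*

*(a) If $\mu_p\le\tau+4\varepsilon$, the audit fails with probability at most $e^{-2k}$.*

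*(b) If $y:=\mu_p-\tau-5\varepsilon\ge\varepsilon$, its expected length is at most $11m\varepsilon/y$.*

*(c) If $n=m$ and $\mu_p=\tau+(6+z)\varepsilon$ with $z\ge0$, it passes with probability at most $e^{-z^2/2}$.*

*Proof.* (a) The process $e^{2\varepsilon S_s}$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $e^{2m\varepsilon^2}$ with probability at most $e^{-2m\varepsilon^2}\le e^{-2k}$.

(b) For $t\ge2m\varepsilon/y$, the audit lasts beyond $t$ frames with probability at most $\mathbb P(S_t\le m\varepsilon)\le e^{-ty^2/8}$. Its expected length is thus at most $2m\varepsilon/y+1+8/y^2$. The claim follows from $\varepsilon\le y\le4$ and $m\varepsilon\ge1/\varepsilon\ge6$.

(c) Passing requires the average of $m$ observations to be at most $\tau+6\varepsilon$. This has probability at most $e^{-mz^2\varepsilon^2/2}\le e^{-z^2/2}$. ∎

Give each probe an independent infinite stream of readings when it is created. Call a probe of height $h$ *wrong at rank $r$* if the average of its first $8K^2(h+1)^5rm$ readings is more than $\varepsilon/(2K(h+1)^2)$ away from its mean. Conditionally on the history at its creation,
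$$\mathbb P(\text{wrong at rank }r)\le2e^{-(h+1)rk}.\tag{2}$$
If no probe in the formula of $p$ is wrong at its current rank, then (C2) gives
$$|\hat\mu_p-\mu_p|\le\varepsilon+\sum_{h\ge0}\frac{\varepsilon}{2(h+1)^2}\le2\varepsilon.\tag{3}$$

**Lemma 6.** *(Number of audits) The number $A_i$ of level-$i$ audits satisfies $\mathbb EA_i\le CN_i$.*

*Proof.* We count three kinds of audit.

(1) *Audits that pass.* By (C1), at most $N_{i+1}$ pass as gate audits. At most one passes in each of the two scans.

(2) *Failures with $\mu_p\le\tau+4\varepsilon$.* By Lemma 5(a), an audit with such a mean is conditionally more likely to pass than to fail. The expected number of these failures is therefore at most $N_{i+1}+2$.

(3) *Failures with $\mu_p>\tau+4\varepsilon$.* The point was not dismissed, so $\mu_p-\hat\mu_p>2\varepsilon$. By (3), some probe in its formula is wrong at its current rank, and the failure raises that probe's counter. A probe stays at rank $r$ for $(r+1)^4-r^4\le15r^3$ counter values. The number of these failures is thus at most
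$$\sum_c\sum_{r\ge1}15r^3\,\mathbf 1\{c\text{ is wrong at rank }r\}.$$
There are at most $2N_i$ probes, so (2) bounds the expectation by $CN_i$. ∎

A *level-$i$ frame* is one used by a level-$i$ audit or probe. Its *excess* is $e_t=(\mu_{p_t}-u_i-6\varepsilon_i)_+$.

**Lemma 7.** *(Cost of a level) The expected total excess of the level-$i$ frames is at most $CN_im_i\varepsilon_i$. Their expected number, omitting the audit frames of the closing scan, is at most $CN_im_i+M_i$.*

*Proof.* If an audit has positive excess, then $y\ge\varepsilon$ and its excess per frame is at most $y$. By Lemmas 5(b) and 6, audits contribute expected excess at most $CNm\varepsilon$. Each gate audit uses at most $m$ frames, and the scan in step 2 uses at most $M$ audit frames.

It remains to treat the probes. Let $w_cm$ be the final number of readings of $c$, so that $w_c=8K^2(h_c+1)^5r_c$. A failure blames at most $K$ probes of each height. By (C1) and the Cauchy–Schwarz inequality,
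$$\sum_{c:\,h_c=h}r_c^2\le\sum_{c:\,h_c=h}\sqrt{1+B_c}\le\sqrt{N2^{-h}(N+KA_i)}\le2^{-h/2}(N+KA_i).$$
Multiplying by $64K^4(h+1)^{10}$ and summing over $h$ gives $\mathbb E\sum_cw_c^2\le CN$. Since $w_c\ge1$, the probes use at most $CNm$ frames in expectation.

For a probe $c$ at point $p$, put $Z_c=(\mu_p-u_i)_+/\varepsilon_i$. At level 1, all $Z_c$ vanish. At a later level, $p$ passed a gate audit with threshold $u_i$. By Lemma 5(c), each gate audit contributes at most a constant to $\mathbb E\sum_cZ_c^2$, because $(6+z)^2e^{-z^2/2}$ is bounded and a point carries at most two probes.

Hence $\mathbb E\sum_cZ_c^2\le C\,\mathbb EA_{i-1}\le CN_i$. By Cauchy–Schwarz, the expected excess of the probes is at most $m\varepsilon\,\mathbb E\sum_cZ_cw_c\le CNm\varepsilon$. ∎

Lemmas 6 and 7 do not require the values $u_i$ to be accurate. We address their accuracy next. Fix an optimal action $p^*$, and call level $i$ *sound* if none of the following occurs:

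* a probe in the level-$i$ formula of $p^*$ is wrong at some rank;
* a level-$i$ audit of $p^*$ with threshold $\tau\ge\mu^*$ fails;
* the scan in step 2 succeeds although $\mu^*>\tau_i+6\varepsilon_i$.

Let $J$ be the smallest unsound level, with $J=I+1$ if all levels are sound.

**Lemma 8.** *(Locating the optimum) Level $i$ is unsound with probability at most $C(e^{-k_i}+N_im_i/M_i)$. For every $i\le\min\{J,I\}$, the action $p^*$ has a level-$i$ formula and*
$$u_i-24\varepsilon_i\le\mu^*\le u_i .\tag{4}$$
*If $J\ge2$, the closing scan at level $J-1$ succeeds whenever it is reached.*

*Proof.* By (2), the first event has probability at most $\sum_{h\ge0,\,r\ge1}2Ke^{-(h+1)rk_i}\le Ce^{-k_i}$. The action $p^*$ is audited at most three times at each level, so the second has probability at most $3e^{-2k_i}$. If $\mu^*>\tau_i+6\varepsilon_i$, every audit of the scan has expected length at most $11m_i$ by Lemma 5(b). Lemma 6 and Markov's inequality then bound the third probability by $CN_im_i/M_i$.

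We prove the second claim by induction. It holds for $i=1$. Suppose that it holds at a sound level $i$. By (3) and soundness, every level-$i$ trial of $p^*$ with $\tau\ge\mu^*$ passes.

If the scan in step 2 does not succeed, it follows that $\mu^*>\tau_i\ge u_{i+1}-24\varepsilon_{i+1}$, and the upper end of (4) is unchanged. If it succeeds, soundness gives $\mu^*\le\tau_i+6\varepsilon_i=u_{i+1}$, and the lower end is unchanged.

In both cases (4) holds at $i+1$. The next gate uses the threshold $u_{i+1}\ge\mu^*$, so it does not reject $p^*$. This completes the induction.

Finally, level $J-1$ is sound and $u_{J-1}\ge\mu^*$. Its closing scan therefore spends its budget at $p^*$, if it has not done so earlier. ∎

We now combine the lemmas. By (4) and the monotonicity of $u_i$, a level-$i$ frame has regret at most $e_t+30\varepsilon_{\min\{i,J\}}$. Closing scans occur only at levels $i\ge J-1$. Step 4 is reached only if $J=1$, and its frames cost at most $4\le30\varepsilon_0$, where $\varepsilon_0=2/9$. By Lemma 7, the regret of the first $T$ frames is at most
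$$C\sum_{i=1}^I\varepsilon_i(N_im_i+M_i)+30T\,\mathbb E\varepsilon_{J-1}.$$

Lemma 8, together with $TN_im_i/M_i\le M_i$, gives
$$T\,\mathbb E\varepsilon_{J-1}\le T\varepsilon_I+CT\sum_i\varepsilon_ie^{-k_i}+C\sum_i\varepsilon_iM_i .$$

We have $\varepsilon_i=(4/3)^{I-i}\varepsilon_I$, $N_i\le(3/4)^{(I-i)/\beta}N_I$ and $m_i\le2k_i/\varepsilon_i^2$. The resulting series converge, so
$$\sum_i\varepsilon_ie^{-k_i}\le C\varepsilon_I,\qquad\sum_i\varepsilon_iN_im_i\le\frac{CN_I}{\varepsilon_I},\qquad\sum_i\varepsilon_iM_i\le C\sqrt{TN_I}.$$
Since $2\sqrt{TN_I}\le T\varepsilon_I+N_I/\varepsilon_I$, the regret is at most $C(T\varepsilon_I+N_I/\varepsilon_I)$.

Under limited feedback with $\beta\le1$, choose $I$ so that $\varepsilon_I=\Theta(T^{-\beta/(2\beta+1)}(\ln T)^{1/(2\beta+1)})$. The resulting bound matches Theorem 1. Under itemized feedback, choose $\varepsilon_I=\Theta(T^{-\beta/(2\beta+1)})$, which gives $O(T^\rho)$.

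The itemized lower bound is the classical single-bump argument. Use the chain and reference curves of Appendix A, with any permutations and $N=\lceil T^{1/(2\beta+1)}\rceil$. For the alternative at $p$, subtract $\alpha N^{-\beta}\Phi((Nx-\pi_1(p))^2)$ from $g_1$ and leave $g_2$ unchanged. Only the observation at $p$ changes, with divergence $\delta^2$ for $\delta=\alpha N^{-\beta}$. For a small constant $\alpha$, Lemma 1 gives regret at least $cT^\rho$. ∎
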